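# Near-Optimal Dual Decomposed Learning of Structural SVMs with Sampled Factorwise Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

The Greedy Direction Method of Multiplier (GDMM) of Yen et al. trains a structural SVM using oracles that each search a $1/\nu$ fraction of one factor's labels. With $m$ factors, largest factor domain $Y$ and primal-dual condition number $\kappa$, its guarantee is no better than order $\nu mY\kappa\log(1/\epsilon)$ oracle passes. We give a method that needs $O((s\kappa+\nu\sqrt\kappa)\log(1/\epsilon))$ passes, where $s\le Y$ is the average number of labels per factor in the support of an optimal solution. The factors $m$ and $Y$ disappear, and the cost of sampling becomes additive and accelerated. Neither uniqueness nor strict complementarity is assumed. We also prove that every randomized learner needs $\Omega(s\kappa/\log(s\kappa)+\nu\sqrt\kappa\log(1/\epsilon))$ passes for small $\epsilon$. The method is thus optimal up to a constant when $\nu\ge s\sqrt\kappa$, and up to logarithmic factors otherwise.

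## 1 Introduction

In sequence labeling, speech recognition and parsing, an output variable may range over a whole vocabulary. A pairwise factor then has millions of labels, and running inference inside every training step is very expensive. Yen et al. [1] avoid inference by splitting the dual of the structural SVM into one simplex per factor, linked by consistency constraints. Their GDMM algorithm alternates away-step Frank-Wolfe updates with multiplier updates, and accesses each factor through a Factorwise Maximization Oracle (FMO).

The main theorem of [1] gives $\epsilon$-suboptimality after $\omega\log(1/\epsilon)$ passes of FMOs. However, $\omega$ grows with the number of factors and, through the pyramidal width [2], with the size of their domains. It is also proportional to $\nu$, which cancels the saving from searching only a $1/\nu$ fraction of the labels.

Later work on Lagrangian methods leaves these dependencies open. Gidel et al. [3] observed that the dual error bound used in [1] is not valid globally. Their revised linear rate retains the pyramidal width, and Garber et al. [4] in turn report a problem in their analysis. The weak proximal method of [4] can exploit structure in the optimum but has a sublinear rate, as do the methods of Kolmogorov and Pock [5].

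Another line of work treats problems without coupling constraints. There, sparsity can replace dimension in non-accelerated linear rates [6]. Sliding accelerates the gradient count but not the linear-oracle count [7], and accelerated sparse methods are known under complementarity conditions [8]. For subsampled oracles, the linear rate of [9] pays the square of the sampling factor.

This paper makes two contributions.

- **Upper bounds.** We reduce the coefficient of $\log(1/\epsilon)$ from order $\nu mY\kappa$ to $O(s\kappa+\nu\sqrt\kappa)$. We also obtain $O(\nu\hat s\kappa)$, with $\hat s$ the largest optimal support of a factor, using only the block update that is implemented but not analyzed in [1].
- **A lower bound.** We show that both terms of the first bound are necessary up to logarithms.

The main difficulty is that the Lagrangian subproblems can have dense solutions even when the training problem has only sparse ones. We bound the mass that such a solution puts outside the active set in terms of its distances to the current iterate and to the final optimum. Both distances shrink at the rate we need.

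## 2 Problem Formulation

Let $\mathcal F$ be the set of all $m$ factors of all training examples. Factor $f$ has a label set $\mathcal Y_f$, the product of the domains of its variables. It also has a true label $\bar y_f$, features $\phi_f(y)$, and losses $\delta_f(y)\ge0$ with $\delta_f(\bar y_f)=0$. Put
$$\mathcal S_f=\Big\{\alpha_f\ge0:\sum_y\alpha_f(y)=C\Big\},\qquad \mathcal M=\prod_f\mathcal S_f .$$
The dual of the LP-relaxed structural SVM is
$$\min_{\alpha\in\mathcal M,\;M\alpha=0}G(\alpha):=\tfrac12\|w(\alpha)\|^2-\langle\delta,\alpha\rangle,\qquad w(\alpha)=\sum_f\Big(C\phi_f(\bar y_f)-\sum_y\alpha_f(y)\phi_f(y)\Big).\tag{1}$$
The constraint $M\alpha=0$ says that the marginals of each factor agree with the unigram factors of its variables. This is problem (10) of [1] after the isometry $\alpha_f\mapsto Ce_{\bar y_f}-\alpha_f$.

For $\rho>0$, define
$$\mathcal L(\alpha,\lambda)=G(\alpha)+\langle\lambda,M\alpha\rangle+\tfrac\rho2\|M\alpha\|^2,\qquad d(\lambda)=\min_{\alpha\in\mathcal M}\mathcal L(\alpha,\lambda),$$
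and let $X(\lambda)$ be the set of minimizers. Let $X^*$, $d^*$ and $w^*$ be the solution set, value and predictor of (1). By quadratic programming duality, $\Lambda^*=\arg\max d$ is nonempty, $\max d=d^*$, and $X(\lambda^*)=X^*$ for $\lambda^*\in\Lambda^*$.

Expanding the quadratic around any $x\in X(\lambda)$ gives, for $\alpha\in\mathcal M$,
$$\mathcal L(\alpha,\lambda)-d(\lambda)\ge\tfrac12\|w(\alpha)-w(x)\|^2+\tfrac\rho2\|M(\alpha-x)\|^2.\tag{2}$$
We use the suboptimality measure of [1]:
$$\Delta(\alpha,\lambda)=\Delta_p+\Delta_d,\qquad\Delta_p=\mathcal L(\alpha,\lambda)-d(\lambda),\qquad\Delta_d=d^*-d(\lambda).$$

**Constants.** Fix a starting point $\alpha^0\in\mathcal M$ with $M\alpha^0=0$, such as the true labeling, and a number $\Delta_0\ge\Delta(\alpha^0,0)$. Let $Q$ be the norm of the Hessian of $\mathcal L(\cdot,\lambda)$, and $Q_{\max}\le Q$ the largest norm of one of its diagonal blocks. Let $0<\mu\le Q_{\max}$ and $\tau\ge\rho$ satisfy
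$$\mathcal L(\alpha,\lambda)-d(\lambda)\ge\tfrac\mu2\operatorname{dist}(\alpha,X(\lambda))^2,\qquad \Delta_d(\lambda)\ge\tfrac1{4\tau}\operatorname{dist}(\lambda,\Lambda^*)^2\tag{3}$$
for all $\alpha\in\mathcal M$ and all $\lambda$ with $\Delta_d(\lambda)\le\Delta_0$. Such constants always exist (Appendix A). Section 4 relates them to those of [1]. Set
$$\kappa=\frac{Q_{\max}}{\mu}\cdot\frac\tau\rho,\qquad s=\max_{\alpha\in X^*}\frac{|\operatorname{supp}\alpha|}{m},\qquad\hat s=\max_{\alpha\in X^*,\,f}|\operatorname{supp}\alpha_f|.$$
Like the step size of GDMM, our parameters depend on problem constants. Any valid bounds on them may be used instead.

**Oracle.** Each $\mathcal Y_f$ has an arbitrary fixed partition into parts $\mathcal Y_f^{(1)},\dots,\mathcal Y_f^{(\nu)}$. A call specifies a factor $f$, a part $k$, weights $w$, messages $u$, and a set $A$ of labels to skip. It returns a maximizer over $\mathcal Y_f^{(k)}\setminus A$ of the score
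$$\langle w,\phi_f(y)\rangle+\delta_f(y)-(M^Tu)_f(y),\tag{4}$$
together with its features and loss, or reports that the set is empty. Ties are broken by a fixed order. A *pass* is $m$ calls.

In [1], the learner draws $k$ uniformly and takes $A=\{\bar y_f\}$. For the two large-domain factor types considered there, a general $A$ adds no oracle power. Indicator factors and inner-product factors with nonzero input features give every label its own weights, so skipping $A$ is an ordinary call with those weights lowered. Our second theorem needs only the calls of [1], whatever the features.

## 3 Dual-Decomposed Learning

### 3.1 An Accelerated Greedy Method of Multipliers

The outer loop takes long multiplier steps, following the proximal-point view of the method of multipliers [10]. Set
$$\sigma=64\tau,\qquad R=2\sqrt{\tau\Delta_0},\qquad\bar Q=65\kappa\mu,\qquad\epsilon_t=2^{-t}\Delta_0 .$$

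> **Algorithm 1 (outer loop).** Start from $\alpha^0$ and $\lambda^0=0$. In round $t=0,1,\dots$:
> 1. Starting from $\alpha^t$, run Algorithm 2 or 3 on $H_t(\alpha)=\mathcal L(\alpha,\lambda^t)+\frac\sigma2\|M\alpha\|^2$. Call the result $\alpha^{t+1}$.
> 2. Let $\lambda^{t+1}$ be the projection of $\lambda^t+\sigma M\alpha^{t+1}$ onto the ball $\{\|\lambda\|\le7R\}$.

The projection is a rescaling, so it preserves sparsity of the messages. It ensures that we need (3) only where it is valid.

The diagonal blocks of $\nabla^2H_t$ have norm at most $(1+\sigma/\rho)Q_{\max}\le\bar Q$. The entries of $-\nabla_fH_t(\alpha)$ are the scores (4) with $w=w(\alpha)$ and $u=\lambda^t+(\rho+\sigma)M\alpha$.

**Accelerated solver.** We use the coordinate method of Fercoq and Richtárik [11], with its projection replaced by the greedy search of Section 3.2.

> **Algorithm 2.** Put $T=\lceil612\sqrt\kappa\rceil$, $D=\sqrt{15\epsilon_t/\mu}$ and $\vartheta=D/(2T\sqrt{ms})$. Start from $v_0=z_0=\alpha^t$ and $\theta_0=1/m$. For $k=0,\dots,mT-1$:
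> 1. Set $q_k=(1-\theta_k)v_k+\theta_kz_k$ and draw $f$ uniformly.
> 2. Obtain $z_{k+1}$ by replacing block $f$ of $z_k$ with $\mathrm{Search}\big(z_{k,f},\;z_{k,f}-\nabla_fH_t(q_k)/(2m\theta_k\bar Q),\;\vartheta\big)$.
> 3. Set $v_{k+1}=q_k+m\theta_k(z_{k+1}-z_k)$, and let $\theta_{k+1}>0$ solve $(1-\theta_{k+1})/\theta_{k+1}^2=1/\theta_k^2$.
>
> Return $v_{mT}$.

**Single-call solver.** Let $\Pi_A$ denote Euclidean projection onto the face of $\mathcal S_f$ supported on $A$. The next solver uses the active-set update of Algorithm 4 in [1].

> **Algorithm 3.** Put $\gamma=\mu/(48\bar Q\hat s)$. Repeat $\lceil12m\nu/\gamma\rceil$ times:
> 1. Draw $f$ and a part uniformly. Call the oracle with scores $-\nabla_fH_t(\alpha)$, skipping $\bar y_f$.
> 2. Let $A$ consist of $\operatorname{supp}\alpha_f$, $\bar y_f$ and the returned label. Set $\alpha_f\leftarrow\Pi_A(\alpha_f-\nabla_fH_t(\alpha)/\bar Q)$.

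### 3.2 Greedy Projection via Factorwise Oracles

On $A$ we have $\Pi_A(p)=(p-c_A)_+$, where the scalar $c_A$ makes the entries sum to $C$. In step 2 of Algorithm 2, the entries of the second argument outside $\operatorname{supp}z_{k,f}$ equal the scores times a common positive number. The oracle can therefore list them in decreasing order.

> **Algorithm 4: $\mathrm{Search}(z,p,\vartheta)$.**
> 1. Set $A=\operatorname{supp}z$. Call the oracle on each of the $\nu$ parts, skipping $A$, and store the answers.
> 2. While there is a stored label and the best one, $y$, has $p(y)>c_A+\vartheta$: add $y$ to $A$, and replace it by a new answer from its part, again skipping $A$.
> 3. Return $\Pi_A(p)$.

After the first sweep, each new label costs one call rather than $\nu$. The threshold, which is in the spirit of lazy conditional gradients [12], ensures that each new label receives enough mass to pay for its call.

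### 3.3 Convergence Analysis

**Theorem 1 (Accelerated rate).** *Algorithm 1 with Algorithm 2 satisfies, for all $t\ge0$,*
$$\mathbb E\,\Delta(\alpha^t,\lambda^t)\le69\,\frac\tau\rho\,2^{-t}\Delta_0,\qquad\mathbb E\big[\|w(\alpha^t)-w^*\|^2+\rho\|M\alpha^t\|^2\big]\le11\cdot2^{-t}\Delta_0.\tag{5}$$
*In expectation, each round uses $O(s\kappa+\nu\sqrt\kappa)$ passes and activates $O(ms\kappa)$ labels. Hence, for $0<\epsilon\le\Delta_0/2$, we have $\mathbb E[\Delta_p+\Delta_d]\le\epsilon$ after an expected*
$$O\Big((s\kappa+\nu\sqrt\kappa)\log\frac{\tau\Delta_0}{\rho\epsilon}\Big)$$
*passes. All hidden constants are absolute.*

**Theorem 2 (One sampled call per update).** *Algorithm 1 with Algorithm 3 also satisfies (5), and each round uses $O(\nu\hat s\kappa)$ passes.*

For the lower bound, a learner is given the factor graph, label sets, partitions, true labels with their features, starting point, and valid bounds on the constants. It learns all other features and losses only through oracle calls. The arguments of the calls and the computation between them are unrestricted.

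**Theorem 3 (Lower bound).** *There are absolute constants $c,\kappa_0>0$ such that the following holds for all integers $s\ge3$ and $\nu\ge1$, all $\kappa\ge\kappa_0$, and all $0<\epsilon\le(s\kappa)^{-7}$. Suppose a randomized learner returns $\alpha\in\mathcal M$ and $\lambda$ with $\mathbb E\,\Delta(\alpha,\lambda)\le\epsilon\Delta_0$ on every instance with $\nu$ parts, sparsity at most $s$ and condition number at most $\kappa$. Then its worst-case expected number of passes on these instances is at least*
$$c\Big(\frac{s\kappa}{\log(s\kappa)}+\nu\sqrt\kappa\,\log\frac1\epsilon\Big).$$

In this range, Theorem 1 gives $O((s\kappa+\nu\sqrt\kappa)\log(1/\epsilon))$ passes for accuracy $\epsilon\Delta_0$, because $\tau/\rho\le\kappa$. The two bounds agree up to a constant when $\nu\ge s\sqrt\kappa$. The logarithmic gap in the first term remains open.

Theorems 1 and 2 are proved in Appendix B, and Theorem 3 in Appendix C.

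## 4 Comparison with GDMM

The analysis of [1] uses a generalized strong convexity constant $\mu$, which gives the first inequality of (3) up to an absolute factor. It also uses the bound $\Delta_d\le\tau\|\nabla d\|^2$, which implies the second [13].

Substituting the largest permitted step size into Theorem 1 of [1] gives
$$\omega\ge\frac{8\nu mQ}{\mu W^2}\max\{1,\tau/\rho\},$$
where $W$ is the pyramidal width of the product of unit simplices. The pyramidal width of a polytope is at most that of any face, and a simplex with $Y=\max_f|\mathcal Y_f|$ vertices has squared width $O(1/Y)$ [2]. The coefficients of $\log(1/\epsilon)$ therefore compare as follows.

| Guarantee | Coefficient |
|---|---|
| Theorem 1 of [1] | at least of order $\nu mY\kappa\cdot Q/Q_{\max}$ |
| Theorem 2 | $O(\nu\hat s\kappa)$ |
| Theorem 1 | $O(s\kappa+\nu\sqrt\kappa)$ |

Since $s\le\hat s\le Y$, both of our bounds gain a factor of order at least $m$, even when the solution is dense.

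Sampling now also gives a provable saving. Suppose that all parts have equal size and the oracle scans its part, so that $\nu$ passes cost one scan of all labels. A round of Theorem 1 then costs $O(s\kappa/\nu+\sqrt\kappa)$ scans, whereas the corresponding bound from [1] does not decrease in order with $\nu$.

These results count oracle calls, and we have not optimized the absolute constants. As in [1], $\kappa$ may itself depend on the size of the instance. Algorithm 2 can be implemented with single-block updates by storing $q_k$ as a combination of two vectors [11]. This suits scanning oracles, but it does not directly preserve the sorted tables that [1] uses for indicator factors. Algorithm 3 does preserve them.

## Appendix A: Existence of the Constants

**Lemma 1.** *For every instance and every $\Delta_0$, there are $\mu,\tau$ satisfying (3).*

*Proof.* The conjugate of a convex piecewise linear-quadratic function is again of this type [14, Theorem 11.14], so $-d$ is of this type. A convex piecewise quadratic function $F$ that attains its minimum $F^*$ satisfies
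$$\operatorname{dist}(\cdot,\arg\min F)\le c\,\big(F-F^*+\sqrt{F-F^*}\big)$$
for some $c$ [15]. On the level set $\{\Delta_d\le\Delta_0\}$, this gives the second inequality of (3).

For the first, let $V$ be the span of $M\mathcal M$. On $\mathcal M$, the function $\mathcal L$ depends on $\lambda$ only through its projection $\lambda_V$ onto $V$. The point with uniform blocks is consistent and lies in the relative interior of $\mathcal M$, so $M\mathcal M$ contains a neighborhood of $0$ in $V$. Thus $d(\lambda)\to-\infty$ as $\|\lambda_V\|\to\infty$, and $\lambda_V$ is bounded on the level set.

Take $\lambda$ in the level set and $x\in X(\lambda)$. The quantity $h=\mathcal L(\alpha,\lambda)-d(\lambda)$ is uniformly bounded. By (2), both $w(\alpha)-w(x)$ and $M(\alpha-x)$ are $O(\sqrt h)$. The formula for $\mathcal L$ then gives $|\langle\delta,\alpha-x\rangle|=O(\sqrt h)$, uniformly in $\lambda$. Moreover,
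$$X(\lambda)=\{\alpha\in\mathcal M:\ w(\alpha)=w(x),\ M\alpha=Mx,\ \langle\delta,\alpha\rangle=\langle\delta,x\rangle\}.$$
Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by a constant times the constraint violation, with a constant independent of the right-hand side. Hence $\operatorname{dist}(\alpha,X(\lambda))=O(\sqrt h)$ uniformly. Finally, decreasing $\mu$ and increasing $\tau$ preserves (3). ∎

## Appendix B: Convergence of the Method

In round $t$, write
$$r_t=\operatorname{dist}(\lambda^t,\Lambda^*),\qquad b_t=r_t^2/\sigma,$$
$$h_t=H_t(\alpha^t)-\min_{\mathcal M}H_t,\qquad e_t=H_t(\alpha^{t+1})-\min_{\mathcal M}H_t.$$
By (3), $r_0\le R$. Since $\|\lambda^t\|\le7R$, we have $r_t\le8R$ on every sample path.

### B.1 The Outer Loop

**Lemma 2 (Subproblem).** *Let $x$ be any minimizer of $H_t$ over $\mathcal M$, and put $\hat\lambda=\lambda^t+\sigma Mx$. Then:*

1. *$d^*-b_t/2\le\min H_t\le d^*$.*
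2. *For $\alpha\in\mathcal M$, $H_t(\alpha)-\min H_t\ge\frac\mu2\operatorname{dist}(\alpha,\arg\min H_t)^2+\frac\sigma2\|M(\alpha-x)\|^2$.*
3. *$\operatorname{dist}(x,X^*)^2\le b_t/(2\mu)$.*
4. *$\|\hat\lambda-\lambda^t\|\le r_t$ and $\operatorname{dist}(\hat\lambda,\Lambda^*)\le r_t/8$.*

*Proof.* Let $\lambda^*\in\Lambda^*$ be nearest to $\lambda^t$. Young's inequality gives
$$H_t(\alpha)\ge\mathcal L(\alpha,\lambda^*)-b_t/2.\tag{6}$$
Also $H_t=d^*$ on $X^*$. This proves part 1.

The functions $H_t$ and $\mathcal L(\cdot,\hat\lambda)$ have the same gradient at $x$, so $x\in X(\hat\lambda)$. Completing the square,
$$H_t(\alpha)-H_t(x)=\mathcal L(\alpha,\hat\lambda)-d(\hat\lambda)+\tfrac\sigma2\|M(\alpha-x)\|^2.\tag{7}$$
By (2), $M\alpha$ is constant on $X(\hat\lambda)$. Hence $\arg\min H_t=X(\hat\lambda)$.

Next, $\mathcal L(x,\lambda^*)=d(\hat\lambda)+\langle\lambda^*-\hat\lambda,Mx\rangle$. Using $\langle a,a'\rangle\le\|a+a'\|^2/4$ and $r_t\le 8R$, we get
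$$\Delta_d(\hat\lambda)+[\mathcal L(x,\lambda^*)-d^*]=\frac{\langle\lambda^*-\hat\lambda,\hat\lambda-\lambda^t\rangle}\sigma\le\frac{r_t^2}{4\sigma}\le\Delta_0.\tag{8}$$
Both terms on the left are nonnegative. So (3) applies at $\hat\lambda$, and (7) gives part 2. Applying (3) at $\lambda^*$ to the second term of (8) gives part 3.

The inner product in (8) is nonnegative, which implies $\|\hat\lambda-\lambda^t\|\le r_t$. Finally, (3) and (8) give $\operatorname{dist}(\hat\lambda,\Lambda^*)^2\le\tau r_t^2/\sigma=r_t^2/64$. ∎

**Lemma 3 (Outer progress).** *We have $b_{t+1}\le b_t/4+6e_t$ and $h_{t+1}\le5e_t+2b_t+b_{t+1}/2$.*

*Proof.* Let $\tilde\lambda=\lambda^t+\sigma M\alpha^{t+1}$. By Lemma 2, $\|\tilde\lambda-\hat\lambda\|\le\sqrt{2\sigma e_t}$. Hence
$$\operatorname{dist}(\tilde\lambda,\Lambda^*)\le r_t/8+\sqrt{2\sigma e_t},\qquad\|\tilde\lambda-\lambda^t\|\le r_t+\sqrt{2\sigma e_t}.$$
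Write $\lambda^{t+1}=\beta\tilde\lambda$ with $\beta\in(0,1]$. Since $\|\lambda^t\|\le7R$, we have $1-\beta\le\|\tilde\lambda-\lambda^t\|/(7R)$. Convexity of the distance gives
$$r_{t+1}\le\operatorname{dist}(\tilde\lambda,\Lambda^*)+(1-\beta)R\le\tfrac{15}{56}r_t+\tfrac87\sqrt{2\sigma e_t}.$$
Squaring proves the first claim.

Projection is nonexpansive, so
$$\begin{aligned}H_{t+1}(\alpha^{t+1})&=H_t(\alpha^{t+1})+\langle\lambda^{t+1}-\lambda^t,M\alpha^{t+1}\rangle\\&\le d^*+e_t+\|\tilde\lambda-\lambda^t\|^2/\sigma\le d^*+5e_t+2b_t.\end{aligned}$$
Subtracting $\min H_{t+1}\ge d^*-b_{t+1}/2$ proves the second. ∎

### B.2 The Inner Solvers

For $x,z\in\mathcal S_f$, let $o(x,z)=\sum_{y\notin\operatorname{supp}z}x(y)$. The next lemma bounds this mass without assuming that $x$ or $z$ is sparse.

**Lemma 4 (Missing mass).** *For $x,z,a\in\mathcal S_f$,*
$$o(x,z)\le\sqrt{|\operatorname{supp}a|}\,\big(\|x-a\|+\|x-z\|\big).$$

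*Proof.* Let $P=\operatorname{supp}a$. The mass of $x$ outside $P$ equals $\sum_{y\in P}(a(y)-x(y))\le\sqrt{|P|}\,\|x-a\|$. Its mass on $P\setminus\operatorname{supp}z$ is at most $\sqrt{|P|}\,\|x-z\|$. ∎

**Lemma 5 (Greedy search).** *Let $z^+=\mathrm{Search}(z,p,\vartheta)$, and let $J$ be the number of labels added. The search makes $\nu+J$ calls, and*
$$\langle p-z^+,x-z^+\rangle\le\vartheta\,o(x,z)\ \text{ for all }x\in\mathcal S_f,\qquad J\le1+4\|z^+-z\|^2/\vartheta^2.$$

*Proof.* Let $A$ be the final set. The entries of $p-z^+$ equal $c_A$ on $\operatorname{supp}z^+$, are at most $c_A$ on $A$, and are at most $c_A+\vartheta$ elsewhere. Since $x$ and $z^+$ have equal mass and $A\supseteq\operatorname{supp}z$, the first inequality follows.

Suppose $J\ge1$. Let $y$ be the last label added, and put $A'=A\setminus\{y\}$ and $\zeta=c_A-c_{A'}\ge0$. The test in step 2 gives $z^+(y)\ge\vartheta-\zeta$. Also, $z^+(y)$ equals the mass removed from $A'$, so
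$$z^+(y)=\sum_{y'\in A'}\min\{\zeta,\Pi_{A'}(p)(y')\}\ge\min\{\zeta,C\}.$$
Thus $z^+(y)\ge\min\{\vartheta/2,C\}$.

Labels are added in nonincreasing order of $p$, so each added label has at least this mass in $z^+$, and it has none in $z$. If $C\le\vartheta/2$, then $J=1$. Otherwise $J\vartheta^2/4\le\|z^+-z\|^2$. ∎

In the next two lemmas, expectations include the randomness of earlier rounds.

**Lemma 6 (Accelerated solver).** *If $\mathbb Eb_t\le\epsilon_t$ and $\mathbb Eh_t\le5\epsilon_t$, then Algorithm 2 gives $\mathbb Ee_t\le\epsilon_t/24$. In expectation it adds at most $m(T+128sT^2)$ labels and uses at most $(\nu+1)T+128sT^2$ passes.*

*Proof.* Write $H=H_t$ and $N=mT$. The recursion gives $1/\theta_{k+1}\ge1/\theta_k+1/2$, so $\theta_k$ decreases and $\theta_k\le2/(k+2m)$.

*Feasibility.* All iterates have block sums $C$. We claim that $v_k\ge m\theta_kz_k$ entrywise. This holds at $k=0$. If it holds at $k$, then
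$$v_{k+1}-m\theta_kz_{k+1}=(1-\theta_k)v_k-(m-1)\theta_kz_k\ge\theta_k(1-m\theta_k)z_k\ge0,$$
and it holds at $k+1$. Hence $v_k\in\mathcal M$.

*One step.* Let $x$ be the minimizer of $H$ nearest to $\alpha^t$, and put $\eta_k=H(v_k)-H(x)\ge0$. Condition on the history before step $k$, and write $\theta=\theta_k$ and $g=\nabla H(q_k)$. Let $\tilde z_f$ be the block that would be produced if $f$ were drawn. Block smoothness gives
$$\mathbb E_kH(v_{k+1})\le H(q_k)+\theta\langle g,\tilde z-z_k\rangle+\tfrac12m\theta^2\bar Q\|\tilde z-z_k\|^2.$$
Let $o_k=\sum_fo(x_f,z_{k,f})$. Summing Lemma 5 over the blocks gives
$$\theta\langle g,\tilde z-x\rangle\le m\theta^2\bar Q\big(\|z_k-x\|^2-\|\tilde z-x\|^2-\|\tilde z-z_k\|^2+2\vartheta o_k\big).$$
By convexity,
$$H(q_k)+\theta\langle g,x-z_k\rangle\le(1-\theta)H(v_k)+\theta H(x).$$
Uniform sampling gives
$$\|z_k-x\|^2-\|\tilde z-x\|^2=m\big(\|z_k-x\|^2-\mathbb E_k\|z_{k+1}-x\|^2\big),$$
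$$\|\tilde z-z_k\|^2=m\,\mathbb E_k\|z_{k+1}-z_k\|^2.$$
Define the potential
$$U_k=\frac{(1-\theta_k)\eta_k}{m^2\theta_k^2\bar Q}+\|z_k-x\|^2.$$
Combining the relations above and dividing by $m^2\theta^2\bar Q$, we obtain
$$\mathbb E_kU_{k+1}+\tfrac12\mathbb E_k\|z_{k+1}-z_k\|^2\le U_k+2\vartheta o_k/m.\tag{9}$$

*Accumulated error.* Apply Lemma 4 blockwise, using the point of $X^*$ nearest to $x$. Cauchy-Schwarz gives
$$o_k\le\sqrt{ms}\,\big(\operatorname{dist}(x,X^*)+\sqrt{U_k}\big).$$
By Lemma 2 and Jensen's inequality, $\mathbb E\operatorname{dist}(x,X^*)\le D$. Lemma 2 also gives $U_0\le h_t/\bar Q+2h_t/\mu\le3h_t/\mu$, so $\mathbb EU_0\le D^2$. Taking expectations in (9),
$$\mathbb EU_{k+1}+\tfrac12\mathbb E\|z_{k+1}-z_k\|^2\le\mathbb EU_k+\frac DN\big(D+\sqrt{\mathbb EU_k}\big).$$
Induction gives $\mathbb EU_k\le D^2(1+3k/N)\le4D^2$ for $k\le N$. Summing then gives $\sum_{k<N}\mathbb E\|z_{k+1}-z_k\|^2\le8D^2$.

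*Conclusion.* Since $m\theta_{N-1}\le2/T$,
$$\mathbb Ee_t\le m^2\theta_{N-1}^2\bar Q\,\mathbb EU_N\le\frac{16\bar QD^2}{T^2}=\frac{15600\,\kappa\,\epsilon_t}{T^2}\le\frac{\epsilon_t}{24}.$$
By Lemma 5, the expected number of added labels is at most $N+32D^2/\vartheta^2=m(T+128sT^2)$. The initial sweeps make a further $N\nu$ calls. ∎

**Lemma 7 (Single-call solver).** *If $\mathbb Eb_t\le\epsilon_t$ and $\mathbb Eh_t\le5\epsilon_t$, then Algorithm 3 gives $\mathbb Ee_t\le\epsilon_t/24$.*

*Proof.* At a current point $\alpha$, put $h=H_t(\alpha)-\min H_t$ and $g=\nabla H_t(\alpha)$. Let $x$ be the minimizer of $H_t$ nearest to $\alpha$, and let $a\in X^*$ be nearest to $x$.

The update minimizes the upper model $\langle g_f,u\rangle+\frac{\bar Q}2\|u\|^2$ over displacements $u$ within the face of $A$. Therefore it never increases $H_t$.

Given $f$, with probability at least $1/\nu$ the set $A$ contains a label that minimizes $g_f$. In that case, move all the mass of $x_f$ outside $\operatorname{supp}\alpha_f$ to this label. The resulting point $\tilde x_f$ is supported on $A$ and satisfies $\langle g_f,\tilde x_f\rangle\le\langle g_f,x_f\rangle$. By Lemma 4,
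$$\|\tilde x_f-\alpha_f\|^2\le\big(\|x_f-\alpha_f\|+o(x_f,\alpha_f)\big)^2\le\hat s\big(8\|x_f-\alpha_f\|^2+2\|x_f-a_f\|^2\big).$$
By Lemma 2, the right sides sum over $f$ to at most $\hat s(16h+b_t)/\mu$.

Compare the update with $u=\gamma(\tilde x_f-\alpha_f)$, and use $\langle g,x-\alpha\rangle\le-h$. The new error $h^+$ satisfies, conditionally on the past,
$$\mathbb Eh^+\le h+\frac1{m\nu}\Big(-\gamma h+\frac{\gamma^2\bar Q\hat s(16h+b_t)}{2\mu}\Big)\le h-\frac\gamma{2m\nu}\Big(h-\frac{b_t}{48}\Big).$$
Iterating gives $\mathbb Ee_t\le\exp(-6)\,\mathbb Eh_t+\mathbb Eb_t/48\le\epsilon_t/24$. ∎

### B.3 Proof of Theorems 1 and 2

We show by induction that $\mathbb Eb_t\le\epsilon_t$ and $\mathbb Eh_t\le5\epsilon_t$. Initially $b_0\le\Delta_0/16$. Since $M\alpha^0=0$, we also have $h_0\le\mathcal L(\alpha^0,0)-d(0)\le\Delta_0$.

If the bounds hold at $t$, then Lemma 6 or Lemma 7 gives $\mathbb Ee_t\le\epsilon_t/24$. Lemma 3 then yields
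$$\mathbb Eb_{t+1}\le\epsilon_t/2=\epsilon_{t+1},\qquad\mathbb Eh_{t+1}\le\big(\tfrac5{24}+2+\tfrac14\big)\epsilon_t\le5\epsilon_{t+1}.$$

It remains to deduce (5). Apply (2) at the optimal multiplier nearest to $\lambda^t$. For every $\alpha\in\mathcal M$,
$$\mathcal L(\alpha,\lambda^t)\ge d^*+\tfrac\rho2\|M\alpha\|^2-r_t\|M\alpha\|\ge d^*-\frac{r_t^2}{2\rho}.$$
Thus $\Delta_d(\lambda^t)\le32(\tau/\rho)b_t$. Also $\mathcal L(\alpha^t,\lambda^t)\le H_t(\alpha^t)\le d^*+h_t$. Therefore
$$\Delta(\alpha^t,\lambda^t)=\mathcal L(\alpha^t,\lambda^t)-d^*+2\Delta_d(\lambda^t)\le h_t+64(\tau/\rho)b_t.$$
Likewise, (2) and (6) give $\|w(\alpha^t)-w^*\|^2+\rho\|M\alpha^t\|^2\le2h_t+b_t$. Taking expectations proves (5). The costs per round follow from Lemma 6 and from the definition of Algorithm 3. ∎

## Appendix C: Proof of the Lower Bound

We prove the two terms of Theorem 3 separately. This suffices because their maximum is at least half their sum. Throughout, $C=\rho=1$, and $\bar N$ denotes the learner's worst-case expected number of calls.

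### C.1 The Sparsity Term

We reduce from unique set disjointness. Two players hold subsets of $[n]$ that share at most one element. Deciding whether they share one, with public randomness and error at most $1/3$, requires $\Omega(n)$ bits of communication [17].

**Instance.** Put
$$k=s-1,\qquad n=\lfloor k(\kappa/3-1)\rfloor,\qquad\chi=1+n/k,\qquad\gamma=(12\chi k^3)^{-1/2}.$$
There is one variable, with $k$ *anchor* labels and $n$ *candidate* labels. One anchor is the true label. Two factors on this variable have blocks $x,x'$, and $M\alpha=x-x'$. The partitions are arbitrary.

Define $a$ to be $1/k$ on anchors, $\gamma$ on candidates in the first player's set, and $-\gamma$ on other candidates. Define $a'$ likewise for the second player. Give the two factors separate indicator features. Give each wrong label $y$ the losses $a(y)+1-1/k$ and $a'(y)+1-1/k$, which are nonnegative. Then on $\mathcal M$, up to a constant,
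$$G=\tfrac12\|x-a\|^2+\tfrac12\|x'-a'\|^2.$$
We may take $\mu=1$ and $Q_{\max}=2$, and we have $Q=3$. Let both blocks of $\alpha^0$ be uniform on the anchors.

The solution is $\alpha^*=(x^*,x^*)$ with $x^*=((a+a')/2-c)_+$. There are two cases.

- If the sets are disjoint, then $c=0$ and $\alpha^*=\alpha^0$.
- Otherwise $c=\gamma/(k+1)$, and the common candidate has mass at least $\gamma/2$.

In both cases the sparsity is at most $s$, and each anchor has mass at least $1/(2k)$.

Moving mass $t$ from the anchors of $\alpha^0$ to candidates changes a block's objective by at least $-\gamma t+t^2/(2k)\ge-k\gamma^2/2$. Hence $\Delta(\alpha^0,0)\le2(G(\alpha^0)-d(0))\le2k\gamma^2$. We set $\Delta_0=2k\gamma^2=1/(6\chi k^2)$.

**Dual growth.** The vector $\pi=x^*-(a+a')/2+c\mathbf 1$ is nonnegative and vanishes on $\operatorname{supp}x^*$. Given $\lambda$, put $\xi=\lambda-(a-a')/2$. Up to a constant in each block, the gradient of $\mathcal L(\cdot,\lambda)$ at $\alpha^*$ is $(\pi+\xi,\pi-\xi)$. Adding a constant vector to $\lambda$ does not change $\mathcal L$ on $\mathcal M$, so assume that $\xi$ sums to zero on the anchors.

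Let $v=\operatorname{sign}(\xi)(|\xi|-\pi)_+$ entrywise. Since $|\xi-v|\le\pi$, the optimality conditions give $\lambda-v\in\Lambda^*$.

Define a direction $(p,p')$ as follows. On candidates, let $p=(-v)_+$ and $p'=v_+$, with total masses $t$ and $t'$. On anchors, let $p=-v/2-t/k$ and $p'=v/2-t'/k$. Both blocks sum to zero, and
$$\langle\pi+\xi,p\rangle+\langle\pi-\xi,p'\rangle=-\|v\|^2,$$
$$\|(p,p')\|^2\le\|v\|^2+(t^2+t'^2)/k\le\chi\|v\|^2.$$
For $v\ne0$, step from $\alpha^*$ along this direction with step size $\eta=\min\{1,1/(k\|v\|)\}/(3\chi)$. Anchor masses change by at most $1/(3k)$ and candidate masses do not decrease, so the step is feasible. Therefore
$$\Delta_d(\lambda)\ge\eta\|v\|^2-\tfrac32\eta^2\chi\|v\|^2\ge\frac{\min\{\|v\|^2,\|v\|/k\}}{6\chi}.$$
If $\Delta_d(\lambda)\le\Delta_0$, this forces $\|v\|\le1/k$. So (3) holds with $\tau=3\chi/2$, and the condition number is at most $3\chi\le\kappa$.

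**Reduction.** By strong convexity, the minimizer of $\mathcal L(\cdot,\lambda)$ is $\sqrt2$-Lipschitz in $\lambda$. Whenever $\Delta\le\Delta_0$, it follows that
$$\|\alpha-\alpha^*\|\le\sqrt{2\Delta}+\sqrt{12\chi\Delta}\le5\sqrt{\chi\Delta}.$$
By Markov's inequality, with probability at least $4/5$ the learner makes at most $10\bar N$ calls and achieves $\Delta\le10\epsilon\Delta_0$. For large $\kappa_0$ we have $\epsilon<1/(8000\chi k)$, so in this event $\|\alpha-\alpha^*\|<\gamma/4$. The sets are then disjoint exactly when $\|\alpha-\alpha^0\|<\gamma/4$.

Both players simulate the learner for at most $10\bar N$ calls. The owner of the queried factor sends the returned label and one bit for its loss, which takes $O(\log(s\kappa))$ bits. Hence $\bar N=\Omega(s\kappa/\log(s\kappa))$. Since $m=2$, the same bound holds for passes.

### C.2 The Sampling Term

We hide the links of Nesterov's chain quadratic [18] in random parts. Hiding a chain among components is familiar from finite-sum lower bounds [19]. Here decoy labels make the argument valid for arbitrary oracle arguments.

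**Instance.** Put
$$\mu=5/\kappa,\qquad K=\Big\lfloor\frac{\ln(1/\epsilon)}{6\sqrt\mu}\Big\rfloor,\qquad m=8K.$$
For large $\kappa_0$ we have $\mu\le1$ and $K\ge8$. We show that $\bar N>\nu K^2/40$, which is more than $\nu K/320$ passes.

Take $m$ unigram factors with no consistency constraints, so that $\tau=1$ is valid. Each factor has a true label and $n$ further labels in each part, where $n$ is chosen below. Call these further labels *positions*.

Draw positions $p_1,\dots,p_K$ uniformly, subject to lying in distinct factors. Independently, assign $2m\nu n+K+1$ shared feature coordinates by a uniformly random bijection to the symbols $i_0,\dots,i_K$ and to two symbols $u_p,v_p$ for each position $p$.

Every label has a private feature coordinate with value $\sqrt\mu$. For $1\le j\le K$, define the instance $I_j$ as follows.

- Each position $p_\ell$ with $\ell\le j$ is a *link*, with additional feature $e_{i_{\ell-1}}-e_{i_\ell}$.
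- Every other position $p$ is a *decoy*, with additional feature $e_{u_p}-e_{v_p}$.
- Position $p_1$ has loss $1$, and all other labels have loss $0$.

The learner is run on $I_K$ from the true labeling. The Hessian lies between $\mu I$ and $5I$, so the condition number is at most $\kappa$. Since $G(\alpha^0)=0$ and $G\ge-1$, we may take $\Delta_0=1$.

**Solution.** Let $\beta\in(0,1)$ solve $\beta+1/\beta=2+2\mu$, and put
$$x_j=\frac{\beta^j-\beta^{2K+2-j}}{1-\beta^{2K+2}}.$$
Then $x_0=1$, $x_{K+1}=0$, and $(2+2\mu)x_j=x_{j-1}+x_{j+1}$.

Put mass $x_j$ on $p_j$ and all remaining mass on true labels. The gradient equals $-\mu x_j$ at $p_j$ and at the true label of its factor, and is zero elsewhere. This point is therefore the unique solution $\alpha^*$, and its sparsity is at most $2$.

We have $(1-\beta)^2=2\mu\beta\ge\mu/2$ and $\ln(1/\beta)\le\sqrt{2\mu}$. Thus
$$x_K^2\ge\beta^{2K}(1-\beta)^2\ge\mu\sqrt\epsilon/2.$$
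If $\Delta\le10\epsilon$, then $\|\alpha-\alpha^*\|^2\le20\epsilon/\mu<x_K^2/4$, because $\sqrt\epsilon<\mu^2/160$ for large $\kappa_0$. In that case $p_K$ is among the $K$ heaviest positions of $\alpha$. Each of these can be requested in one call by skipping the rest of its part.

Suppose that $\bar N\le\nu K^2/40$. Truncate the learner at $\nu K^2/4$ calls, append these $K$ requests, and fix its random bits favorably. We obtain a deterministic procedure that receives $p_K$ with probability at least $4/5$ over the instance. It makes at most
$$N:=\nu K^2/4+K\le\nu K(K-2)/2$$
calls. We let it halt on any history where it is undefined.

**Links are found in order.** Let $\mathcal R_j$ be the run of this procedure on $I_j$. For $2\le j<K$, let $\mathcal R'_j$ be its run on the instance obtained from $I_{j+1}$ by turning $p_j$ back into a decoy. Let $\mathcal E$ be the event that

- no $\mathcal R_j$ receives a $p_\ell$ with $\ell>j$, and
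- no $\mathcal R'_j$ receives $p_j$ or $p_{j+1}$.

The run $\mathcal R_j$ is determined by the coordinate assignment and $p_1,\dots,p_j$. Given these, each later $p_\ell$ is uniform on at least $n$ positions, so it is received with probability at most $N/n$.

For $\mathcal R'_j$, swap the coordinates assigned to $(i_j,i_{j+1})$ with those assigned to $(u_{p_{j+1}},v_{p_{j+1}})$. Given the positions, this preserves the distribution of the assignment and turns the instance into $I_{j-1}$. So the same probability bound applies to each of $p_j$ and $p_{j+1}$. Choosing $n\ge20K^2N$ gives $\Pr(\mathcal E)\ge9/10$.

Let $t_j$ be the index of the first call in which $\mathcal R_j$ receives $p_j$, or $\infty$ if there is none. If two instances differ at only one position, their runs coincide until one of them receives that position.

Assume $\mathcal E$ and $t_{j+1}<\infty$, with $2\le j<K$. Then $\mathcal R_j$ and $\mathcal R_{j+1}$ make the same first $t_{j+1}$ calls, with the same answers except for the last. Also, $\mathcal R_{j+1}$ must receive $p_j$ before call $t_{j+1}$. Otherwise it would coincide with $\mathcal R'_j$ through that call, and $\mathcal R'_j$ would receive $p_{j+1}$. Hence $t_j<t_{j+1}$.

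**Most links take long to find.** Call $j\in\{2,\dots,K-1\}$ *fast* if $t_j<\infty$ and one of the next $\nu K$ calls of $\mathcal R_j$ addresses the part containing $p_{j+1}$. Given the coordinate assignment and $p_1,\dots,p_j$, that part is uniform among at least $7K\nu$ parts. So $j$ is fast with probability at most $1/7$. By Markov's inequality, at least half of these indices are fast with probability at most $2/7$.

Suppose that $\mathcal E$ holds, fewer than half of the indices are fast, and $t_K<\infty$. Then all of $t_2<\dots<t_K$ are finite, and each index that is not fast has $t_{j+1}-t_j>\nu K$. This gives $t_K>\nu K(K-2)/2\ge N$, which is impossible. Therefore
$$\Pr(t_K<\infty)\le\tfrac1{10}+\tfrac27<\tfrac45,$$
a contradiction. This completes the proof of Theorem 3. ∎
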